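\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\I}{\mathbb I}
\newcommand{\F}{\mathcal F}
\newcommand{\sd}{\mathsf d}
\newcommand{\OP}{\mathcal O_{\mathbb P}}

\begin{document}

\title{Sharp Particle Thresholds in the Central Limit Theorem\\ for the Wasserstein Coupled Particle Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Wasserstein coupled particle filter of Ballesio, Jasra, von Schwerin and Tempone, which estimates the difference between the filters of a scalar diffusion at two consecutive time discretizations. Its central limit theorem (CLT) is known for a fixed discretization. In multilevel estimation, however, the strong discretization error $\delta$ tends to zero as the number of particles $N$ grows. We prove a CLT in this joint limit throughout the range $N^2\delta\to\infty$, with an explicit variance that depends on the limit of $N\delta$. The fixed-level CLT holds uniformly in the level exactly when $N\delta\to\infty$, and at $N^2\delta\asymp1$ the limit can cease to be Gaussian. We deduce CLTs for the whole multilevel estimator. For a constant diffusion coefficient, the usual allocation of particles puts the finest level at $N^2\delta\asymp1$, and the estimator is not asymptotically normal even for an Ornstein--Uhlenbeck signal. A slightly different allocation restores normality at the same order of cost.
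\end{abstract}

\section{Introduction}

Filtering a diffusion from discrete, noisy observations usually involves two approximations. The dynamics are replaced by a time-stepping scheme with step $h_l=2^{-l}$, and the resulting filter is replaced by a particle filter (PF) with $N$ samples \cite{fk}. The multilevel Monte Carlo (MLMC) method \cite{giles} lowers the cost by estimating differences between consecutive levels $l$, with fewer particles on finer levels. It is effective only if the fine and coarse particles remain close after resampling.

The multilevel particle filter (MLPF) of \cite{mlpf} couples the resampled indices maximally. Its variance bound has half the rate available without data, and a lower bound that confirms a loss is given in \cite{bdj}. Other methods replace resampling by a transport step \cite{gregory,zhao}. In one dimension, Ballesio, Jasra, von Schwerin and Tempone \cite{bjst} proposed to resample from the quantile coupling of the two weighted samples. Their main theorem is a CLT as $N\to\infty$ \emph{with $l$ fixed}. They bound its variance $\sigma_l^2$ by $Ch_l$ on a compact state space, and observe the rate $h_l^2$ numerically for constant diffusion coefficients. Jasra and Yu \cite{jy} obtain almost the rate $h_l$ for the same asymptotic variance, uniformly in time and without compactness.

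A fixed-level CLT does not say how many particles are needed, at a given level, before $\mathcal N(0,\sigma_l^2/N)$ describes the error. The question is a practical one. The confidence levels in \cite[Section 4]{bjst} rest on a normal approximation of the multilevel estimator, and the finest levels there have as few as five particles. CLTs for MLMC with a growing number of levels are available for independent samples \cite{bak,glp,hk}. We know of none for a filter with coupled resampling.

In this article $N$ and $l$ tend to infinity together. Let $\delta_l$ be the strong error of the scheme. For the Euler scheme it is $h_l$ if the diffusion coefficient is constant and $h_l^{1/2}$ otherwise. We prove the following, on the whole real line.
\begin{enumerate}
\item If $N^2\delta_l\to\infty$ and $N\delta_l\to\lambda\in[0,\infty]$, the error divided by $(\delta_l^2/N+\delta_l/N^2)^{1/2}$ has a Gaussian limit. Its variance is given by an explicit recursion (Theorem~\ref{thm:clt}).
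\item The condition $N^2\delta_l\to\infty$ cannot be dropped. At $N^2\delta_l\asymp1$, compound Poisson fluctuations appear (Theorem~\ref{thm:poisson}).
\item For Euler schemes, $\sigma_l^2/\delta_l^2$ has a positive limit. The CLT of \cite{bjst} is uniform over $N\ge N_l$ as $l\to\infty$ if and only if $N_l\delta_l\to\infty$ (Corollary~\ref{cor:iff}).
\item With a non-constant diffusion coefficient, the multilevel estimator is asymptotically normal under the usual allocation. With a constant coefficient this fails for the usual allocation $N_l\propto h_l^{3/2}$, under a non-degeneracy condition. It holds for $N_l\propto h_l^{\vartheta}$ with $1<\vartheta<3/2$ (Theorem~\ref{thm:ml}).
\end{enumerate}
The thresholds have a simple origin. Neighbouring particles are about $1/N$ apart, so the discreteness of the sample is invisible at scale $\delta_l$ only if $N\delta_l$ is large. If $N\delta_l$ is small, about $N^2\delta_l$ pairs are resampled from neighbouring ancestors instead of a common one, and each changes the estimate by about $N^{-2}$.

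As in \cite{bjst}, the state is scalar and constants depend on the time horizon. Our hypotheses are stronger than those of the fixed-level CLT, since they must relate the levels to one another. In particular, we require likelihoods with Gaussian decay.

Section~\ref{sec:model} describes the model and the algorithm, and Section~\ref{sec:theory} states the results. The proofs are in the appendices.

\section{Model and Algorithm}\label{sec:model}

\subsection{Notations}

We write $\mu(\psi)=\int\psi\,d\mu$, and $\mu M$ and $M(\psi)$ for the two actions of a kernel $M$. A measure and its Lebesgue density share one symbol. The norm of $L^k$ is $\|\cdot\|_k$, the indicator is $\I$, and $\Rightarrow$ is convergence in distribution. The space $\mathcal C_b^1$ consists of bounded functions with a bounded continuous derivative; the subscript in $\mathcal C_c$ and $\mathcal C_c^1$ means compact support. We set $v_\beta(x)=e^{\beta x^2}$. Constants $C$ may change from line to line and never depend on $N$ or $l$.

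\subsection{Partially Observed Diffusion}\label{sec:diff}

The signal solves $dX_t=a(X_t)dt+b(X_t)dW_t$ in $\R$ with $X_0=x_*$. Fix $n\ge1$ and the data, and let $G_p$ be the likelihood of the observation at time $p+1$, for $0\le p\le n$. Our results for diffusions use the following condition.
\begin{itemize}
\item[(D)] (i) The coefficients $a,b$ are $\mathcal C^2$ and not both constant, and $\inf b>0$. For some $a_1\in\R$, the functions $a(x)+a_1x$, $a'$, $a''$, $b$, $b'$, $b''$ are bounded.

(ii) Each $G_p$ is $\mathcal C^1$, positive and scaled so that $G_p\le1$. The function $(\log G_p)'$ has polynomial growth, and $x^{-2}\log G_p(x)\to-\gamma_p<0$ as $|x|\to\infty$.

(iii) Either $b(x)$ has a limit $b_\infty$ as $|x|\to\infty$, or $\min_p\gamma_p$ exceeds a constant $\gamma_*(a,b)$ given in Appendix~\ref{app:diff}.
\end{itemize}
This covers the Ornstein--Uhlenbeck and double-well dynamics of \cite{bjst}, with Gaussian observation noise of any variance. Let $M^l$ be the Euler kernel over unit time with step $h_l$, and let $\check M^l$ couple $M^l$ and $M^{l-1}$ through a common Brownian path. Put $\delta_l=h_l$ if $b$ is constant and $\delta_l=h_l^{1/2}$ otherwise.

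\subsection{General Model}

More generally, let $M^l$, $l\ge0$, be Markov kernels on $\R$, let $\check M^l$ be a coupling of $M^l$ and $M^{l-1}$, and let $\delta_l\in(0,1]$ tend to zero. With $\bar\eta_{-1}^l$ the point mass at $x_*$, the predictors and filters are
\[
\eta_p^l=\bar\eta_{p-1}^lM^l,\qquad \bar\eta_p^l(\psi)=\eta_p^l(G_p\psi)/\eta_p^l(G_p).
\]
Superscripts $f$ and $c$ stand for the levels $l$ and $l-1$. To treat the predictor and the filter together, fix $U\in\{1,G_n\}$ and a non-constant $\varphi$ with $U\varphi\in\mathcal C_b^1$, and set
\[
\pi^l(\varphi)=\eta_n^l(U\varphi)/\eta_n^l(U).
\]
Under (D), the choice $U=G_n$, $\varphi(x)=x$ is allowed and gives the filter mean. Define
\[
D_n^l=\frac{U\,(\varphi-\pi^l(\varphi))}{\eta_n^l(U)},\qquad D_{p}^l=\frac{G_{p}\,M^l(D_{p+1}^l)}{\eta_{p}^l(G_{p})}\quad(0\le p<n).
\]
These functions satisfy $\eta_p^l(D_p^l)=0$.

\subsection{Algorithm}

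The algorithm is that of \cite{bjst}, without modification. Let $\bar\mu_{-1}^N$ be the point mass at $(x_*,x_*)$. For $p=0,\dots,n$, proceed as follows.
\begin{enumerate}
\item Draw $N$ conditionally independent pairs $(X_p^{i,f},X_p^{i,c})$ from $\mu_p^N=\bar\mu_{p-1}^N\check M^l$. Call their empirical measure $\check\eta_p^N$ and its marginals $\eta_p^{N,f}$, $\eta_p^{N,c}$.
\item For $s\in\{f,c\}$ put $\bar\eta_p^{N,s}(\psi)=\eta_p^{N,s}(G_p\psi)/\eta_p^{N,s}(G_p)$. Let $\bar\mu_p^N$ be the joint law of the quantile functions of $\bar\eta_p^{N,f}$ and $\bar\eta_p^{N,c}$ evaluated at one uniform variable.
\end{enumerate}
With $\pi^{N,s}(\varphi)=\eta_n^{N,s}(U\varphi)/\eta_n^{N,s}(U)$, the error of the estimated increment is
\[
\Delta_l^N=[\pi^{N,f}-\pi^{N,c}](\varphi)-[\pi^f-\pi^c](\varphi).
\]

\section{Theoretical Results}\label{sec:theory}

\subsection{Central Limit Theorem}

We first recall \cite[Theorem 3.1]{bjst}, applied to the pair $(D_n^f,D_n^c)$ and combined with Slutsky's lemma. Suppose that the kernels are Feller, the $G_p$ are bounded and continuous, and the filters have continuous distribution and quantile functions. Then, for fixed $l$,
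\begin{equation}\label{eq:fixed}
\sqrt N\,\Delta_l^N\Rightarrow\mathcal N(0,\sigma_l^2),\qquad \sigma_l^2=\sum_{p=0}^n\check\eta_p^{W}\big([D_p^f\otimes1-1\otimes D_p^c]^2\big).
\end{equation}
Here $\check\eta_p^W$ is the quantile coupling of $\bar\eta_{p-1}^f$ and $\bar\eta_{p-1}^c$, moved by $\check M^l$.

In the next assumptions $(X^f,X^c)\sim\check M^l((y^f,y^c),\cdot)$. A sequence of quadruples $(l,y^f,y^c,\omega)$ is called \emph{admissible}, with limit $(y,\zeta,\theta)\in\R^2\times[0,1]$, if
\[
l\to\infty,\quad \delta_l\le\omega\to0,\quad y^c\to y,\quad (y^f-y^c)/\omega\to\zeta,\quad \delta_l/\omega\to\theta .
\]
\begin{itemize}
\item[(A1)] Each $\check M^l$ is Feller, and $M^l(y,\cdot)$ has a positive density bounded by $C$. Each $G_p$ is $\mathcal C^1$, with $0<G_p\le1$.
\item[(A2)] For each $k\ge1$, $\|X^f-X^c\|_k\le C_k\{|y^f-y^c|+\delta_l(1+|y^c|)\}$.
\item[(A3)] There are random vectors $(X^y,J^y,\xi^y)$, with laws measurable in $y$, such that $J^y\ne0$ a.s., $X^y$ has a positive density, and the following holds. Along every admissible sequence and for every bounded Lipschitz $\phi$,
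\[
\E\big[\phi\big((X^f-X^c)/\omega\big);X^c\in\cdot\,\big]\to\E\big[\phi(J^y\zeta+\theta\xi^y);X^y\in\cdot\,\big]\quad\text{in total variation.}
\]
\item[(A4)] There are numbers $l_0$, $\rho_{-1}$, $0<\beta_p\le\alpha_p<\rho_p$ and $0<\iota<\min_{p\ge-1}\rho_p$ such that, for $l\ge l_0$ and $0\le p\le n$,
\[
\eta_p^l\ge C^{-1}v_{-\alpha_p},\quad G_p\ge C^{-1}v_{-\rho_p},\quad G_p+|G_p'|\le Cv_{\beta_p-\rho_p},\quad M^l(v_{\beta_p+\iota})\le Cv_{\rho_{p-1}-\iota}.
\]
\end{itemize}
In (A3), $J^y$ is the derivative of the flow and $\xi^y$ is the normalized discretization error. Assumption (A4) says that the filter has lighter tails than the predictor, and it replaces compactness. All four assumptions follow from (D), by Proposition~\ref{prop:diff}.

We now describe the limit. By (A3) with $\phi=1$, the laws $\eta_p^l$ and $\bar\eta_p^l$ converge in total variation to laws $\eta_p$ and $\bar\eta_p$. Let $\bar F_p$ be the distribution function of $\bar\eta_p$, and let $g_p=G_p/\eta_p(G_p)$. Lemma~\ref{lem:reg} shows that $D_p=\lim_lD_p^l$ is $\mathcal C^1$ and that $\dot D_p=\lim_l(D_p^l-D_p^{l-1})/\delta_l$ exists.

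Let $\mathsf J_y$ and $\Xi_y$ be the densities of $\E[J^y;X^y\in\cdot\,]$ and $\E[\xi^y;X^y\in\cdot\,]$. Starting from $\bar j_{-1}=u_{-1}=0$, set
\begin{gather*}
j_p=\int\mathsf J_y\,\bar j_{p-1}(y)\,dy+\int\Xi_y\,\bar\eta_{p-1}(dy),\qquad \bar j_p=g_p(j_p+\kappa_p),\qquad u_p=\bar j_p/\bar\eta_p,\\
\kappa_p(x)=\frac1{G_p(x)}\int G_p'(y)j_p(y)\big(\bar F_p(x)-\I\{y\le x\}\big)dy .
\end{gather*}
The functions $j_p$ and $\bar j_p$ are the normalized fluxes of mass from the coarse to the fine law, before and after weighting. The term $\kappa_p$ is the part caused by the difference of the weights.

For $\lambda\in[0,\infty]$ let $\theta=\lambda/(1+\lambda)\in[0,1]$. With $\mathsf P(\cdot)$ and $\mathsf P'(\cdot)$ independent Poisson variables of the indicated means, define
\[
\Gamma_\lambda(A,m,j,\kappa)=\begin{cases}e^{-m}(A+\kappa^+),&\lambda=0,\\
\lambda^{-1}\,\E\big[\big\{\mathsf P(\lambda A)-\mathsf P'\big(\lambda(A-j)+(1+\lambda)m\big)+\lambda\kappa\big\}^+\big],&0<\lambda<\infty,\\
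(j+\kappa-m)^+,&\lambda=\infty.\end{cases}
\]
Let $\mathsf E=\R^2$ if $\lambda>0$ and $\mathsf E=\R\times(\R\setminus\{0\})$ if $\lambda=0$. We define measures $\nu_p,\bar\nu_p$ on $\mathsf E$, which record the position and the rescaled gap of a pair before and after resampling. Let $\bar\nu_{-1}$ be a mass $1/\theta$ at $(x_*,0)$ if $\lambda>0$, and zero if $\lambda=0$. For $t>0$ put
\[
\nu_p=\int\bar\nu_{p-1}(dy,d\zeta)\,\Pb\big((X^y,J^y\zeta+\theta\xi^y)\in\cdot\,\big),\qquad A_p^\pm(x,t)\,dx=\int_\zeta(\pm\zeta-t)^+\nu_p(dx,d\zeta).
\]
Then $\bar\nu_p$ is determined by
\begin{equation}\label{eq:rec}
\int_\zeta(\pm\zeta-t)^+\bar\nu_p(dx,d\zeta)=g_p(x)\,\Gamma_\lambda\big(A_p^\pm(x,t),\,t\eta_p(x),\,\pm j_p(x),\,\pm\kappa_p(x)\big)\,dx,\qquad t>0,
\end{equation}
and, if $\lambda>0$, by having first marginal $\bar\eta_p/\theta$. Finally, set
\begin{align*}
\Sigma&=\sum_{p=0}^n\int\bar\eta_{p-1}(dy)\,\E\Big[\big\{D_p'(X^y)\big(J^yu_{p-1}(y)+\xi^y\big)+\dot D_p(X^y)\big\}^2\Big],\\
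\mathcal E(\lambda)&=\sum_{p=1}^n\int\bar\nu_{p-1}(dy,d\zeta)\,\big(\zeta-\theta u_{p-1}(y)\big)^2\,\E\big[\{J^yD_p'(X^y)\}^2\big].
\end{align*}
The existence of these measures and the finiteness of these sums are part of the following theorem, which is our main result. It is proved in Appendix~\ref{app:clt}.

\begin{theorem}\label{thm:clt}
Assume (A1--4). Let $N,l\to\infty$ with $N^2\delta_l\to\infty$ and $N\delta_l\to\lambda\in[0,\infty]$. Then
\[
\Big(\frac{\delta_l^2}N+\frac{\delta_l}{N^2}\Big)^{-1/2}\Delta_l^N\ \Rightarrow\ \mathcal N\big(0,\ \theta\Sigma+\mathcal E(\lambda)\big).
\]
Moreover, $\mathcal E(\infty)=0$.
\end{theorem}

For $\lambda=0$ and $p=0$, equation \eqref{eq:rec} gives the finite measure
\[
\bar\nu_0(dx,d\zeta)=\bar\eta_0(x)|\kappa_0(x)|\;\eta_0(x)e^{-\eta_0(x)|\zeta|}\,\I\{\zeta\kappa_0(x)>0\}\,dx\,d\zeta .
\]
The corresponding $\nu_1$ governs the boundary of the range in Theorem~\ref{thm:clt}.

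\begin{theorem}\label{thm:poisson}
Assume (A1--4). Let $N,l\to\infty$ with $N^2\delta_l\to\Lambda\in(0,\infty)$. Then $N^2\Delta_l^N$ is tight. If $n=1$, it converges in distribution to the centered compound Poisson variable $\mathsf S$ with
\begin{equation}\label{eq:cp}
\log\E[e^{iu\mathsf S}]=\Lambda\int\big(e^{iuD_1'(x)\zeta}-1-iuD_1'(x)\zeta\big)\,\nu_1(dx,d\zeta).
\end{equation}
For any $n\ge1$, if $\kappa_0\not\equiv0$ and $D_1\not\equiv0$, no limit law of $N^2\Delta_l^N$ is Gaussian or degenerate.
\end{theorem}

\subsection{Asymptotic Variance and Multilevel Considerations}

\subsubsection{Asymptotic Variance}

The next result identifies $\Sigma$ as the variance seen by the fixed-level CLT, and $\mathcal E(\lambda)$ as an excess that it misses. The proof is in Appendix~\ref{app:av}.

\begin{prop}\label{prop:av}
Assume (A1--4).
\begin{itemize}
\item[(a)] $\sigma_l^2/\delta_l^2\to\Sigma$ as $l\to\infty$.
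\item[(b)] If $\xi^{x_*}$ is not a.s.\ a function of $X^{x_*}$, then $\mathcal E(\lambda)>0$ for all $0<\lambda<\infty$.
\item[(c)] $\mathcal E(0)>0$ if and only if $\kappa_p\not\equiv0$ for some $p<n$.
\end{itemize}
\end{prop}

\subsubsection{Partially Observed Diffusions}

We return to the Euler schemes of Section~\ref{sec:diff}. Proposition~\ref{prop:diff} and Theorem~\ref{thm:ml} are proved in Appendix~\ref{app:diff}.

\begin{prop}\label{prop:diff}
Assume (D). Then (A1--4) hold, $\Sigma>0$, and $\mathcal E(\lambda)>0$ for all $0<\lambda<\infty$. Suppose in addition that $a(x)=-a_1x$ with $a_1>0$, that $b$ is constant, and that the state is observed in additive Gaussian noise. Then $\kappa_0\not\equiv0$ and $D_1\not\equiv0$.
\end{prop}

Thus $\sigma_l^2\sim\Sigma h_l$ for non-constant $b$, and $\sigma_l^2\sim\Sigma h_l^2$ for constant $b$. For the Ornstein--Uhlenbeck model with $h_l^{-1/2}\ll N\ll h_l^{-1}$, the error has order $h_l^{1/2}/N$, which is much larger than $\sigma_l/\sqrt N$. For non-constant $b$, all $\kappa_p$ vanish, because $\Xi_y=0$ by \eqref{eq:xi}. The limit in Theorem~\ref{thm:clt} is then degenerate at $\lambda=0$, and we do not identify the exact scale in that case. It does not occur under the allocation in Theorem~\ref{thm:ml}(i).

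\begin{cor}\label{cor:iff}
Assume (D), and let $\Phi$ be the standard normal distribution function. For any sequence $(N_l)$ of positive integers,
\[
\lim_{l\to\infty}\ \sup_{N\ge N_l}\ \sup_{x\in\R}\big|\Pb(\sqrt N\Delta_l^N\le\sigma_lx)-\Phi(x)\big|=0\quad\Longleftrightarrow\quad N_l\delta_l\to\infty .
\]
\end{cor}

\begin{proof}
Suppose $N\delta_l\to\lambda\in(0,\infty]$. By Theorem~\ref{thm:clt} and Propositions~\ref{prop:av} and~\ref{prop:diff}, $\sqrt N\Delta_l^N/\sigma_l$ has a centered Gaussian limit of variance $1+\mathcal E(\lambda)/(\theta\Sigma)$. This equals one exactly when $\lambda=\infty$, which gives sufficiency. If $N_l\delta_l\le\lambda<\infty$ along a subsequence, the choice $N=\lceil\lambda/\delta_l\rceil\ge N_l$ gives a variance larger than one.
\end{proof}

Now run a PF with $N_0$ particles at level $0$ and, independently, the coupled filter with $N_l$ pairs at each level $1\le l\le L$. Let $\widehat\pi$ be the level-$0$ estimate plus the $L$ estimated increments. Let $\sigma_0^2=\sum_p\eta_p^0((D_p^0)^2)$ be the asymptotic variance at level $0$ \cite[Chapter 9]{fk}.

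\begin{theorem}\label{thm:ml}
Assume (D). Let $\epsilon\to0$ and $L\sim\log_2(1/\epsilon)$, and put $E_\epsilon=(\widehat\pi-\pi^L(\varphi))/\epsilon$.
\begin{itemize}
\item[(i)] If $b$ is not constant and $N_l=\lceil\epsilon^{-2}Lh_l\rceil$, then $E_\epsilon\Rightarrow\mathcal N(0,\Sigma)$.
\item[(ii)] If $b$ is constant and $N_l=\lceil\epsilon^{-2}h_l^\vartheta\rceil$ with $1<\vartheta<3/2$, then $E_\epsilon\Rightarrow\mathcal N(0,\sum_{l\ge0}h_l^{-\vartheta}\sigma_l^2)$.
\item[(iii)] If $b$ is constant, $N_l\asymp\epsilon^{-2}h_l^{3/2}$ and $h_L\asymp\epsilon$, then $E_\epsilon$ is tight. If also $\kappa_0\not\equiv0$ and $D_1\not\equiv0$, none of its limit laws is Gaussian.
\end{itemize}
\end{theorem}

The number of Euler steps is $\mathcal O(\epsilon^{-2}\log^2\epsilon)$ in (i), and $\mathcal O(\epsilon^{-2})$ in (ii) and (iii). In (i) and (ii) one may center at the value for the exact diffusion whenever the bias is $o(\epsilon)$. In (ii), Lemma~\ref{lem:reg} bounds the bias by $Ch_L$, so $h_L=o(\epsilon)$ suffices. Case (iii) is the standard rule $N_l\propto\epsilon^{-2}(\text{variance}/\text{cost})^{1/2}$ used in \cite{giles,bjst}. With independent samples that rule does give a CLT \cite{glp}.

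\appendix

\section{Proofs for the CLT}\label{app:clt}

Throughout, (A1--4) hold, $l>l_0$, $\delta=\delta_l$ and $s\in\{f,c\}$. We put
\[
\omega=\delta+\frac1N,\quad\lambda_N=N\delta,\quad\theta_N=\frac\delta\omega,\quad\tau^2=\frac{\delta\omega}N,\quad r=\frac{\omega}{N\delta}=\frac1N+\frac1{N^2\delta}.
\]
Let $\F_p$ be generated by the particles up to time $p$. For a pair $(x^f,x^c)$ define
\[
\sd=x^f-x^c,\qquad\Psi_k=|\sd|(|\sd|\wedge1)^{k-1},\qquad\Theta_\beta=(|\sd|+\delta)\{v_\beta(x^f)\vee v_\beta(x^c)\}.
\]

We start from the usual martingale decomposition \cite[Chapter 9]{fk}. Let $U_k=G_k$ for $k<n$, let $U_n=U$, and set
\[
V_p^s=[\eta_p^{N,s}-\bar\eta_{p-1}^{N,s}M^s](D_p^s),\qquad\mathcal R_p^s=\prod_{k=p}^n\frac{\eta_k^s(U_k)}{\eta_k^{N,s}(U_k)} .
\]
The quantity $\bar\eta_{p-1}^{N,s}M^s(D_p^s)$ is zero for $p=0$ and equals $(\mathcal R_{p-1}^s/\mathcal R_p^s)\,\eta_{p-1}^{N,s}(D_{p-1}^s)$ for $p\ge1$. Hence
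\begin{equation}\label{eq:dec}
[\pi^{N,s}-\pi^s](\varphi)=\sum_{p=0}^n\mathcal R_p^sV_p^s,\qquad\bar\eta_{p-1}^{N,s}M^s(D_p^s)=\sum_{k<p}\frac{\mathcal R_k^s}{\mathcal R_p^s}V_k^s .
\end{equation}
With $Y_p=D_p^f(x^f)-D_p^c(x^c)$, put $V_p=V_p^f-V_p^c=[\check\eta_p^N-\mu_p^N](Y_p)$.

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
The normalization is $\tau^{-1}$, and $r\to0$. Lemmata~\ref{lem:apriori} and~\ref{lem:rem} give $\Delta_l^N=S+o_{\Pb}(\tau)$, where $S$ is a stopped version of $\sum_pV_p$. Proposition~\ref{prop:mart} gives the limit of $S/\tau$.
\end{proof}

\subsection{Technical Results}

The numbers $\eta_p^l(G_p)$ are positive and have positive limits, so they are bounded below. In particular the $D_p^l$ are uniformly bounded, and $\|V_p^s\|_2\le CN^{-1/2}$.

\begin{lem}\label{lem:marg}
There is $c_0>0$ such that, for measurable $0\le\psi\le1$,
\[
\Pb\big(\eta_p^{N,s}(\psi)\le c_0\eta_p^s(\psi)\big)\le e^{-c_0N\eta_p^s(\psi)}.
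\]
Moreover, $\eta_p^{N,s}(\psi)\to\eta_p(\psi)$ in probability as $N,l\to\infty$.
\end{lem}

\begin{proof}
Since $e^{-\psi}\le1-\psi/2$ and $G_{p-1}\le1$,
\[
\E[e^{-N\eta_p^{N,s}(\psi)}\mid\F_{p-1}]\le\exp\{-N\eta_{p-1}^{N,s}(G_{p-1}M^s(\psi)/2)\}.
\]
Iterating gives $\E[e^{-N\eta_p^{N,s}(\psi)}]\le\exp\{-2^{-p-1}N\eta_p^s(\psi)\prod_{k<p}\eta_k^s(G_k)\}$, and Markov's inequality proves the bound. The bound makes the $\mathcal R_k^s$ tight. The convergence then follows from \eqref{eq:dec} with $(p,1,\psi)$ in place of $(n,U,\varphi)$.
\end{proof}

Fix $q\in(2,3]$ with $(q-1)\alpha_p<\rho_p$ for all $p$. Let $\Omega_{-1}$ be the whole probability space. For constants $C_p^*$, let
\[
\Omega_p=\Omega_{p-1}\cap\{\check\eta_p^N(\Theta_{\beta_p})\le C_p^*\delta\}\cap\{\eta_p^{N,s}(G_p)>c_0\eta_p^s(G_p),\ s=f,c\}.
\]
When $p$ is fixed we drop it from the notation. We then write $X_i^s=X_p^{i,s}$ and $z^s=\eta_p^{N,s}(G_p)$, and let $F^s,\bar F^s$ be the distribution functions of $\eta_p^{N,s},\bar\eta_p^{N,s}$. The quantile coupling satisfies
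\begin{equation}\label{eq:quant}
\bar\mu_p^N(x^c\le y,\ x^f>y')=\big(\bar F^c(y)-\bar F^f(y')\big)^+,
\end{equation}
and the same holds with $f$ and $c$ exchanged. Expressing transport costs through \eqref{eq:quant} is classical; see \cite{bl}.

\begin{lem}\label{lem:apriori}
There is $\chi>0$ with the following property. For each $\epsilon_0>0$, the $C_p^*$ can be chosen so that $\Pb(\Omega_n)\ge1-\epsilon_0r^\chi-Ce^{-N/C}$ and, for $0\le p\le n$,
\begin{align}
\I_{\Omega_{p-1}}\mu_p^N(\Theta_{\beta_p+\iota/2})&\le C\delta,&\E[\I_{\Omega_{p-1}}\mu_p^N(\Psi_q)]&\le C\delta\omega^{q-1},\label{eq:ap1}\\
\I_{\Omega_p}\bar\mu_p^N(\Theta_{\rho_p-\iota/2})&\le C\delta,&\E[\I_{\Omega_p}\bar\mu_p^N(\Psi_q)]&\le C\delta\omega^{q-1}.\label{eq:ap2}
\end{align}
Consequently $\|\I_{\Omega_{p-1}}\mu_p^N(\Psi_2)\|_{q-1}+\|\I_{\Omega_p}\bar\mu_p^N(\Psi_2)\|_{q-1}\le C\delta\omega$.
\end{lem}

\begin{proof}
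The last claim follows from H\"older's inequality $\mu(\Psi_2)^{q-1}\le\mu(|\sd|)^{q-2}\mu(\Psi_q)$. For the rest we use induction; \eqref{eq:ap2} is trivial for $p=-1$.

\emph{Sampling.} By (A2), (A4) and H\"older's inequality,
\[
\check M^l(\Theta_{\beta_p+\iota/2})\le C\Theta_{\rho_{p-1}-\iota/2},\qquad\check M^l(\Psi_q)\le C\Psi_q+C\delta^q(1+|x^c|)^q .
\]
So \eqref{eq:ap2} at $p-1$ gives \eqref{eq:ap1} at $p$. For small $\chi$, Young's inequality gives
\[
\Theta_\beta^{1+\chi}\le C\omega^\chi\big(\Theta_{\beta+\iota/2}+\omega^{1-q}\Psi_q\big),
\]
so $\E[\I_{\Omega_{p-1}}\mu^N(\Theta_\beta^{1+\chi})]\le C\delta\omega^\chi$. By the von Bahr--Esseen inequality, applied given $\F_{p-1}$,
\[
\E\big[\I_{\Omega_{p-1}}|[\check\eta^N-\mu^N](\Theta_\beta)|^{1+\chi}\big]\le CN^{-\chi}\delta\omega^\chi=C\delta^{1+\chi}r^\chi .
\]
Take $C_p^*$ large. Markov's inequality and Lemma~\ref{lem:marg} then give $\Pb(\Omega_{p-1}\setminus\Omega_p)\le\epsilon_0r^\chi/(n+1)+Ce^{-N/C}$.

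\emph{Weighting.} Work on $\Omega_p$. Let $y\le y'$, and let $m$ be the distance from $0$ to $[y,y']$. We claim that
\begin{equation}\label{eq:key}
\bar F^c(y)-\bar F^f(y')\le Ce^{-\rho m^2}\big\{e^{\beta m^2}\check\eta^N(x^c\le y,\ x^f>y')+\delta\big\}.
\end{equation}
Let $w_i^s=G(X_i^s)/(Nz^s)$. If $y'\ge0$, compare upper tails. This bounds the left side by
\[
\sum_iw_i^f\,\I\{X_i^c\le y,\ X_i^f>y'\}+\sum_i|w_i^f-w_i^c|\,\I\{X_i^c>y,\ X_i^f>y'\}.
\]
In the first sum, $Nw_i^f\le Ce^{(\beta-\rho)m^2}$. In the second, the segment joining $X_i^c$ and $X_i^f$ lies in $\{|x|\ge m\}$. Since $|z^f-z^c|\le C\delta$, (A4) gives $N|w_i^f-w_i^c|\le Ce^{-\rho m^2}\Theta_\beta(X_i^f,X_i^c)$. This proves \eqref{eq:key}. If $y'<0$, compare lower tails in the same way. The inequality also holds with $f$ and $c$ exchanged.

Take $y=y'$ in \eqref{eq:quant} and \eqref{eq:key}, and integrate against $v_{\rho-\iota/4}$. This gives
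\[
\bar\mu^N\Big(\Big|\int_{x^c}^{x^f}v_{\rho-\iota/4}\Big|\Big)\le C\delta .
\]
The integrand dominates a constant multiple of $|\sd|\{v_{\rho-\iota/2}(x^f)\vee v_{\rho-\iota/2}(x^c)\}$; to see this, keep only a piece of length $|\sd|\wedge1$ at the endpoint of larger modulus. Also $\bar\eta^{N,s}(v_\rho)\le C\eta^{N,s}(v_\beta)\le C$. The first bound in \eqref{eq:ap2} follows.

\emph{The $q$th moment.} We have $\Psi_q\asymp\int_0^1t^{q-2}(|\sd|-t)^+dt$, and by symmetry it suffices to treat $(\sd-t)^+$. Let $\bar v(x)$ be the supremum of $v_{-\rho}$ on $[x,x+1]$, and let $\underline G(x)$ and $\underline\eta(x)$ be the infima of $G$ and $\eta_p^c$ there. Put $I=(x,x+t/2]$, so that $\bar F^c(x)=\bar F^c(x+t/2)-\bar\eta^{N,c}(I)$. By \eqref{eq:key},
\[
\big(\bar F^c(x)-\bar F^f(x+t)\big)^+\le C\check\eta^N(x^c\le x+t/2,\ x^f>x+t)+C\delta\bar v\,\I\{\underline G\,\eta^{N,c}(I)<C\delta\bar v\}.
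\]
Integrate against $t^{q-2}dt\,dx$ over $(0,1)\times\R$. The first term contributes at most $C\check\eta^N(\Psi_q)$, which \eqref{eq:ap1} controls. By Lemma~\ref{lem:marg}, the event in the second term has probability at most $\I\{t\le C\delta\bar v/(\underline G\,\underline\eta)\}+e^{-c_0Nt\underline\eta/2}$. The expected contribution of that term is therefore at most
\[
C\delta\int\bar v\,\Big\{\Big(\frac{\delta\bar v}{\underline G\,\underline\eta}\Big)^{q-1}+(N\underline\eta)^{1-q}\Big\}dx\le C\delta\omega^{q-1}\int e^{((q-1)\alpha-\rho)x^2+C|x|}dx .
\]
The last integral is finite by the choice of $q$.
\end{proof}

Call a uniformly bounded sequence of functions $(\psi^l)$ \emph{regular} if it has two properties. First, $|\psi^l(y^f)-\psi^{l-1}(y^c)|\le C(|y^f-y^c|+\delta_l)$. Second, there are functions $\psi,\psi',\dot\psi$ such that, along all admissible sequences,
\[
\psi^{l-1}(y^c)\to\psi(y),\qquad\{\psi^l(y^f)-\psi^{l-1}(y^c)\}/\omega\to\psi'(y)\zeta+\theta\dot\psi(y).
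\]
Recall that convergence along all convergent sequences of arguments, called continuous convergence, is locally uniform and has a continuous limit. Letting $\omega\to0$ slowly shows that $\psi'$ is the derivative of $\psi$.

\begin{lem}\label{lem:reg}
The sequences $(D_p^l)_l$ are regular. So are the sequences of constants $(\eta_p^l(\psi))_l$ for $\psi\in\mathcal C_b^1$.
\end{lem}

\begin{proof}
A fixed function in $\mathcal C_b^1$ is regular. Regularity is preserved by sums, by products, and by division by regular constants that are bounded away from zero. Let $(\psi^l)$ be regular. By (A2),
\[
|\E[\psi^l(X^f)-\psi^{l-1}(X^c)]|\le C\{|y^f-y^c|+\delta_l(1+|y^c|)\}.
\]
By (A3), continuous convergence and uniform integrability, this expectation divided by $\omega$ tends to $\E[\psi'(X^y)(J^y\zeta+\theta\xi^y)+\theta\dot\psi(X^y)]$. Since $(1+|y|)G_p(y)$ is bounded, the functions $G_pM^l(\psi^l)$ are regular, and so are the constants $M^l(\psi^l)(x_*)$. The sequences in the statement are built by these operations.
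\end{proof}

In particular $|Y_p|\le C(|\sd|\wedge1+\delta)$. Lemma~\ref{lem:apriori} then gives
\begin{equation}\label{eq:Y}
\|\I_{\Omega_{p-1}}\mu_p^N(Y_p^2)\|_{q-1}\le CN\tau^2,\qquad N^{1-q}\,\E[\I_{\Omega_{p-1}}\mu_p^N(|Y_p|^q)]\le C\tau^qr^{q/2-1}.
\end{equation}

\begin{lem}\label{lem:rem}
Let $S=\sum_{p=0}^n\I_{\Omega_{p-1}}V_p$, and suppose that $r$ is bounded. Then $\E[S]=0$ and
\[
\|S\|_q\le C\tau,\qquad\E[\I_{\Omega_n}|\Delta_l^N-S|]\le C\tau N^{-1/2},\qquad\|\I_{\Omega_n}\mu_p^N(Y_p)\|_2\le C\tau .
\]
\end{lem}

\begin{proof}
The terms of $S$ are martingale differences. Rosenthal's inequality, \eqref{eq:Y} and $q/2\le q-1$ give $\|\I_{\Omega_{p-1}}V_p\|_q\le C\tau$. On $\Omega_n$, by \eqref{eq:dec},
\begin{equation}\label{eq:remainder}
\Delta_l^N-S=\sum_p\big\{(\mathcal R_p^f-1)V_p+(\mathcal R_p^f-\mathcal R_p^c)V_p^c\big\}.
\end{equation}
On $\Omega_n$ the factors of $\mathcal R_p^s$ lie in a compact subset of $(0,\infty)$, and fine and coarse factors differ by at most $C\delta$. As $\delta N^{-1/2}\le\tau$, we obtain $\|\I_{\Omega_n}\Delta_l^N\|_2\le C\tau$. The second identity in \eqref{eq:dec} bounds $\mu_p^N(Y_p)$ in the same way. Also $\|\I_{\Omega_n}[\pi^{N,s}-\pi^s](\varphi)\|_2\le CN^{-1/2}$.

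Apply these bounds with $(k,1,G_k)$ in place of $(n,U,\varphi)$, for each $k\le n$. They yield
\[
\|\I_{\Omega_n}(\mathcal R_p^f-1)\|_2\le CN^{-1/2},\qquad\|\I_{\Omega_n}(\mathcal R_p^f-\mathcal R_p^c)\|_2\le C\tau .
\]
Now use the Cauchy--Schwarz inequality in \eqref{eq:remainder}.
\end{proof}

From now on $N,l\to\infty$, $\lambda_N\to\lambda$, and $r$ is bounded. Since $\epsilon_0$ is arbitrary, the bounds above hold in the $\OP$ sense without the indicators. Let $\bar\nu_p^N$ be $\theta_N^{-1}$ times the law of $(x^c,\sd/\omega)$ under $\bar\mu_p^N$. We shall prove the following property by induction.
\begin{itemize}
\item[(H$_p$)] In probability, $\bar\nu_p^N(\phi)\to\bar\nu_p(\phi)$ for all $\phi\in\mathcal C_c(\mathsf E)$, and $\delta^{-1}\bar\mu_p^N(\psi(x^c)\sd)\to\int\psi\bar j_p$ for all $\psi\in\mathcal C_c(\R)$.
\end{itemize}
It holds for $p=-1$. Note that it implies $\bar j_p\in L^1$, because $\bar\mu_p^N(|\sd|)=\OP(\delta)$.

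\begin{lem}\label{lem:int}
Suppose that the first convergence in (H$_p$) holds. Let $\Upsilon^N$ be measurable maps from $\R^2$ to a separable Banach space that converge continuously to $\Upsilon$ and satisfy
\begin{equation}\label{eq:env}
\|\Upsilon^N(y,\zeta)\|\le C\big\{|\zeta|(|\zeta|\wedge\omega^{-1})+\theta_N^2(1+y^2)\big\}.
\end{equation}
Then $\Upsilon$ is $\bar\nu_p$-integrable, and $\bar\nu_p^N(\Upsilon^N)\to\bar\nu_p(\Upsilon)$ in probability.
\end{lem}

\begin{proof}
By \eqref{eq:ap2}, the $\bar\nu_p^N$-integrals of $(|\zeta|+\theta_N)v_{\iota/2}(y)$ and of $|\zeta|(|\zeta|\wedge\omega^{-1})^{q-1}$ are $\OP(1)$. In particular, compact subsets of $\mathsf E$ have mass $\OP(1)$.

Consider the integral of the right side of \eqref{eq:env}, for large $R$. Over $\{|\zeta|>R\}$ it is $\OP(R^{2-q})$. Over $\{|\zeta|\le R<|y|\}$ it is $\OP(R^2e^{-\iota R^2/2})$. Over $\{|\zeta|<1/R\}$ it is $\OP(R^{-1}+\theta_N)$, which we use only if $\lambda=0$. These estimates give the integrability and reduce the claim to maps supported in a compact subset of $\mathsf E$. There the convergence is uniform. Moreover $\Upsilon$ is then a uniform limit of finite sums of fixed vectors times functions in $\mathcal C_c(\mathsf E)$, to which the hypothesis applies.
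\end{proof}

\begin{lem}\label{lem:samp}
Suppose that (H$_{p-1}$) holds, and let $t>0$. The following functions of $x$ converge in $L^1(\R)$, in probability:
\begin{itemize}
\item[(a)] $\delta^{-1}\mu_p^N(x^c\le x<x^f-t\omega)\to A_p^+(x,t)$ and $\delta^{-1}\mu_p^N(x^f+t\omega\le x<x^c)\to A_p^-(x,t)$;
\item[(b)] $\delta^{-1}\{\mu_p^N(x^c\le x)-\mu_p^N(x^f\le x)\}\to j_p(x)$;
\item[(c)] $\omega^{-1}\mu_p^N(0<\pm(x^f-x)\le t\omega)\to t\eta_p(x)$.
\end{itemize}
\end{lem}

\begin{proof}
Take any admissible sequence, and put $Z=(X^f-X^c)/\omega$ and $Z_\infty=J^y\zeta+\theta\xi^y$. Let $k(\cdot,z)$ and $k_\infty(\cdot,z)$ be the densities of $\Pb(Z>z,X^c\in\cdot\,)$ and $\Pb(Z_\infty>z,X^y\in\cdot\,)$. Sandwiching the indicator between Lipschitz functions in (A3) shows that $k(\cdot,z)\to k_\infty(\cdot,z)$ in $L^1$, for all but countably many $z$. By (A2), $\|k(\cdot,z)\|_1\le C/(1+z^2)$ for $z\ge0$. Translation is continuous in $L^1$. So for every $t\ge0$, in $L^1(dx)$,
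\begin{equation}\label{eq:local}
\omega^{-1}\Pb(X^c\le x<X^f-t\omega)=\int_0^\infty k(x-\omega z,t+z)\,dz\to\int_0^\infty k_\infty(x,t+z)\,dz .
\end{equation}
The limit is the density of $\E[(Z_\infty-t)^+;X^y\in\cdot\,]$. The analogous statement holds for $-Z$.

(a) Let $\Upsilon^N(y,\zeta)\in L^1$ be the left side of \eqref{eq:local} for the starting pair $(y+\omega\zeta,y)$. Its norm is $\E(Z-t)^+\le\min(\E|Z|,\E[Z^2]/t)$, which satisfies \eqref{eq:env} by (A2). Apply Lemma~\ref{lem:int}. The other sign is identical.

(b) Let $\mathsf H(x)=\Pb(X^c\le x)-\Pb(X^f\le x)$ for the starting pair $(y+\sd,y)$. Subtracting the two versions of \eqref{eq:local} at $t=0$ gives $\mathsf H/\omega\to\zeta\mathsf J_y+\theta\Xi_y$ along admissible sequences. Thus $\mathsf J_y$ and $\Xi_y$ are continuous in $y$ as elements of $L^1$. Now let $|\sd|+\delta$ play the role of the scale in an admissible sequence. By compactness,
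\[
\|\mathsf H-\sd\,\mathsf J_y-\delta\,\Xi_y\|_1=o(|\sd|+\delta)\quad\text{uniformly in }|y|\le R,\ |\sd|\le\sqrt\omega .
\]
This norm is always at most $C(|\sd|+\delta)(1+|y|)$. By \eqref{eq:ap2}, the integral of this bound under $\delta^{-1}\bar\mu_{p-1}^N$ is $\OP(1/R)$ over $\{|y|>R\}$. For fixed $R$ it is $\OP(\omega^{(q-1)/2})$ over $\{|y|\le R,|\sd|>\sqrt\omega\}$. Hence the function in (b) equals
\[
\delta^{-1}\bar\mu_{p-1}^N(\sd\,\mathsf J_{x^c})+\int\Xi_y\,\bar\eta_{p-1}^{N,c}(dy)+o_\Pb(1).
\]
Truncate and approximate by finite sums as in Lemma~\ref{lem:int}. Then (H$_{p-1}$) and Lemma~\ref{lem:marg} give the limit $j_p$.

(c) The same approximation and (A3) give $\bar\eta_{p-1}^{N,f}M^l\to\eta_p$ in $L^1$. Averaging over a shrinking window preserves this limit.
\end{proof}

The next lemma is the main step. It reduces the quantile coupling to a count of the pairs that cross a point. Such counts are familiar from Harris's analysis of order-preserving motion in a Poisson system \cite{harris}.

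\begin{lem}\label{lem:res}
If (H$_{p-1}$) holds and $\mu_p^N(\Psi_2)=o_\Pb(N\delta^2)$, then (H$_p$) holds. In particular (H$_0$) holds, and if $r\to0$ then (H$_p$) holds for all $p\le n$.
\end{lem}

\begin{proof}
The last sentence follows from the first, since $\mu_0^N(\Psi_2)\le C\delta^2$ and $\mu_p^N(\Psi_2)=\OP(rN\delta^2)$.

\emph{Step 1: the flux.} Let $H=F^c-F^f$, so that $\|H\|_1=\OP(\delta)$. Integration by parts gives
\begin{equation}\label{eq:ibp}
z^f(\bar F^c-\bar F^f)=GH+B,\qquad B(x)=\int G'(y)H(y)\big(\bar F^c(x)-\I\{y\le x\}\big)dy .
\end{equation}
Let $\psi$ be bounded and integrable. Given $\F_{p-1}$, the variable $\int\psi H=N^{-1}\sum_i\int_{X_i^c}^{X_i^f}\psi$ has variance at most $C\mu^N(\Psi_2)/N=o_\Pb(\delta^2)$. By Lemma~\ref{lem:samp}(b), $\delta^{-1}\int\psi H\to\int\psi j$ in probability. Hence $B(x)/\delta\to G(x)\kappa(x)$ in probability for each $x$. Since $\sup|B|=\OP(\delta)$, this also holds in $L^1$ on compact sets.

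For $\psi\in\mathcal C_c^1$,
\[
\Big|\bar\mu^N(\psi(x^c)\sd)-\int\psi\,(\bar F^c-\bar F^f)\Big|\le C\bar\mu^N(\Psi_2)=\OP(\delta\omega).
\]
With \eqref{eq:ibp}, this proves the second half of (H$_p$) for such $\psi$, and then for all $\psi\in\mathcal C_c$ by uniform approximation.

\emph{Step 2: reduction to a count.} Fix $\psi\in\mathcal C_c^1$ and $t>0$. By \eqref{eq:quant} and the same error bound,
\[
\bar\nu^N\big(\psi(y)(\zeta-t)^+\big)=\delta^{-1}\int\psi(x)\big(\bar F^c(x)-\bar F^f(x+t\omega)\big)^+dx+\OP(\omega).
\]
By \eqref{eq:ibp},
\[
z^f\big(\bar F^c(x)-\bar F^f(x+t\omega)\big)=G(x)H(x)+B(x)-(1+e(x))\,G(x)\,\eta^{N,f}((x,x+t\omega]),
\]
where $|e(x)|\le C\omega$ on the support of $\psi$. Replace $B$ by $\delta G\kappa$, using Step 1. Then remove $e$ using the inequality $|(u-(1+e)w)^+-(u-w)^+|\le2|e||u|$, valid for $w\ge0$ and $|e|\le1/2$. We obtain
\[
\bar\nu^N\big(\psi(y)(\zeta-t)^+\big)=\frac T{z^f}+o_\Pb(1),\qquad T=\frac1{\lambda_N}\int\psi\,G\,(K+\lambda_N\kappa)^+dx .
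\]
Here $K(x)=N\{F^c(x)-F^f(x+t\omega)\}=\Pi_1(x)-\Pi_2(x)$, where
\[
\Pi_1(x)=\#\{i:X_i^c\le x<X_i^f-t\omega\},\qquad\Pi_2(x)=\#\{i:X_i^f-t\omega\le x<X_i^c\}.
\]

\emph{Step 3: the variance of $T$.} In this step and the next, expectations are conditional on $\F_{p-1}$. Define $K'$ and $T'$ by omitting the first pair from the counts. The Efron--Stein inequality gives $\mathrm{Var}(T)\le N\E[(T-T')^2]$.

Let $I=[X_1^c-t\omega,X_1^c)$. The function $K-K'+\I_I$ has modulus at most one and vanishes outside an interval of length $|X_1^f-X_1^c|$. Therefore
\[
\lambda_N|T-T'|\le C\big(|X_1^f-X_1^c|\wedge1\big)+C\int_I\min\big(1,\ \I\{K'\ge1\}+\lambda_N\big)dx .
\]
If $\lambda_N\ge1$, the last integral is at most $t\omega\le C\delta$. If $\lambda_N<1$, then $N\omega\le2$, and the integral is at most $C\delta+\int_I\I\{K'\ge1\}$. The interval $I$ is independent of $K'$, and $\Pb(x\in I)\le C\omega$ by (A1). So, in this second case,
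\[
\E\Big[\Big(\int_I\I\{K'\ge1\}\Big)^2\Big]\le C\omega^2\int\E[\Pi_1(x)]dx=C\omega^2N\mu^N\big((\sd-t\omega)^+\big)\le C\mu^N(\Psi_2).
\]
In both cases $\mathrm{Var}(T)\le C\mu^N(\Psi_2)/(N\delta^2)+C/N$, which tends to zero in probability.

\emph{Step 4: the mean of $T$.} Let $A^N$, $j^N$ and $m^N$ be the functions in Lemma~\ref{lem:samp}(a), (b) and (c), with the plus sign. For each $x$, the variables $\Pi_1,\Pi_2$ are two cell counts of a multinomial vector with $N$ trials. Their means are
\[
m_1=\lambda_NA^N,\qquad m_2=\lambda_N(A^N-j^N)+(1+\lambda_N)m^N .
\]
Passing to subsequences, we may assume that, almost surely, $(A^N,j^N,m^N)\to(A,j,m)$ both in $L^1$ and almost everywhere, where $A=A_p^+(\cdot,t)$ and $m=t\eta_p$. At a point of convergence we claim that
\[
\lambda_N^{-1}\E(K+\lambda_N\kappa)^+\to\Gamma_\lambda(A,m,j,\kappa).
\]
If $0<\lambda<\infty$, this is the Poisson limit theorem, the second moments being bounded. If $\lambda=\infty$, then $K/\lambda_N\to j-m$ in $L^2$, since $\mathrm{Var}(K)\le m_1+m_2$. If $\lambda=0$, then once $\lambda_N|\kappa|<1$,
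\[
\lambda_N^{-1}\E(K+\lambda_N\kappa)^+=\lambda_N^{-1}\E[K^+]+\kappa\,\Pb(K\ge1)+\kappa^+\Pb(K=0).
\]
Here $\E[K^+]=m_1(1-(m_1+m_2)/N)^{N-1}+\mathcal O(m_1^2)$, while $\Pb(K\ge1)\to0$ and $\Pb(K=0)\to e^{-m}$. This proves the claim.

The left side of the claim is at most $A^N+|\kappa|$, which converges in $L^1$ on compact sets. Generalized dominated convergence gives $\E[T]\to\int\psi G\,\Gamma_\lambda(A,m,j,\kappa)$.

\emph{Step 5: conclusion.} Steps 2--4 show that $\bar\nu^N(\psi(y)(\zeta-t)^+)$ converges in probability to the integral of $\psi$ against the right side of \eqref{eq:rec}. The same argument applied to $\bar F^f(x-t\omega)-\bar F^c(x)$ gives the minus sign. If $\lambda>0$, Lemma~\ref{lem:marg} also gives $\bar\nu^N(\psi(y))\to\bar\eta_p(\psi)/\theta$.

Linear combinations of these test functions include every product $\psi(y)\phi(\zeta)$ in which $\phi$ is continuous, piecewise linear, compactly supported and constant near $0$, with $\phi(0)=0$ if $\lambda=0$. Sums of such products approximate every function in $\mathcal C_c(\mathsf E)$ uniformly, with supports in a fixed compact set. So $\bar\nu^N$ converges on $\mathcal C_c(\mathsf E)$ to a deterministic positive functional, that is, to a measure $\bar\nu_p$. By Lemma~\ref{lem:int}, this measure satisfies \eqref{eq:rec} and has the stated marginal.
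\end{proof}

If $\lambda>0$, Lemma~\ref{lem:int} applies to $\psi(y)\zeta$. Together with (H$_p$) and the definitions of $\nu_p$ and $j_p$, this gives
\begin{equation}\label{eq:mean}
\int_\zeta\zeta\,\bar\nu_p(dx,d\zeta)=\bar j_p(x)dx,\qquad\int_\zeta\zeta\,\nu_p(dx,d\zeta)=j_p(x)dx .
\end{equation}
In particular, under the probability measure $\theta\bar\nu_p$, the conditional mean of $\zeta$ given $x$ is $\theta u_p(x)$.

\begin{prop}\label{prop:mart}
If $r\to0$, then $S/\tau\Rightarrow\mathcal N(0,\theta\Sigma+\mathcal E(\lambda))$. Also $\mathcal E(\infty)=0$.
\end{prop}

\begin{proof}
Revealing the pairs one at a time writes $S/\tau$ as a sum of $(n+1)N$ martingale differences. The second bound in \eqref{eq:Y} is Lyapunov's condition. On $\Omega_n$, the conditional variances add up to
\[
\sum_p\{\mu_p^N(Y_p^2)-\mu_p^N(Y_p)^2\}/(N\tau^2).
\]
The squared means contribute $\OP(1/N)$, by Lemma~\ref{lem:rem}. Next, $\mu_p^N(Y_p^2)/(N\tau^2)=\bar\nu_{p-1}^N(\Upsilon^N)$ with $\Upsilon^N(y,\zeta)=\omega^{-2}\check M^l(Y_p^2)(y+\omega\zeta,y)$. By (A2), (A3) and Lemma~\ref{lem:reg}, this function satisfies \eqref{eq:env} and converges continuously. By Lemmata~\ref{lem:int} and~\ref{lem:res}, the conditional variances converge in probability to
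\[
\sum_{p=0}^n\int\bar\nu_{p-1}(dy,d\zeta)\,\E\Big[\big\{D_p'(X^y)(J^y\zeta+\theta\xi^y)+\theta\dot D_p(X^y)\big\}^2\Big].
\]
The martingale CLT \cite[Section 3.2]{hh} gives a Gaussian limit with this variance.

If $\lambda=0$, the sum is $\mathcal E(0)$. If $\lambda>0$, write $\zeta=\theta u_{p-1}(y)+(\zeta-\theta u_{p-1}(y))$. The cross term vanishes by \eqref{eq:mean}, leaving $\theta\Sigma+\mathcal E(\lambda)$. If $\lambda=\infty$, the right side of \eqref{eq:rec} is $(\pm u_p-t)^+\bar\eta_p\,dx$. Then $\bar\nu_p$ is carried by the graph of $u_p$, so $\mathcal E(\infty)=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:poisson}}

Now $\lambda=0$, $r\to1/\Lambda$, $\tau\asymp N^{-2}$, $N\omega\to1$ and $N\theta_N\to\Lambda$. Let $S_p^N=N^2\sum_{k\le p}V_k$. This is a martingale in $p$, and the conditional variances of its increments are tight by \eqref{eq:Y}. By Lemmata~\ref{lem:apriori} and~\ref{lem:rem}, each $S_p^N$ is tight and $N^2\Delta_l^N=S_n^N+o_\Pb(1)$. Also $\|S_0^N\|_2\le CN^{3/2}\delta\to0$.

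By (H$_0$) and Lemma~\ref{lem:int}, $N\mu_1^N(e^{iuNY_1}-1-iuNY_1)$ converges in probability to the right side of \eqref{eq:cp}. By Lemma~\ref{lem:rem}, $\mu_1^N(NY_1)=\OP(1/N)$. Given $\F_0$, the variable $N^2V_1$ is a sum of $N$ independent centered copies of $NY_1$, so its conditional characteristic function converges to that of $\mathsf S$. Hence $S_1^N\Rightarrow\mathsf S$, whatever the value of $n$. This settles the case $n=1$.

For general $n$, let $(S_1,\dots,S_n)$ be a subsequential limit in law, and let $\phi(x)=(|x|-t)^+$ with $t\ge0$. Let $\mathcal A\in\F_{p-1}$ be the event that $|S_{p-1}^N|$ and the conditional variance of the next increment are both at most $R$. For $R',R''>0$, Jensen's inequality gives
\[
\E[\phi(S_{p-1}^N)\wedge R'']-R''(1-\Pb(\mathcal A))\le\E[\I_{\mathcal A}\,\phi(S_p^N)]\le\E[\phi(S_p^N)\wedge R']+(R^2+R)/R' .
\]
Let $N$, $R'$, $R$ and $R''$ tend to infinity, in this order. We get $\E\phi(S_{p-1})\le\E\phi(S_p)$. Integrating against $u^2\cosh(ut)\,dt$ yields $\E\cosh(u\mathsf S)\le\E\cosh(uS_n)$ for all $u$.

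If $D_1\not\equiv0$, then $D_1'\not\equiv0$, because $\eta_1(D_1)=0$. If also $\kappa_0\not\equiv0$, the L\'evy measure of $\mathsf S$ is non-zero by (A3). Then $\log\E\cosh(u\mathsf S)$ is infinite or grows at least exponentially in $u$. So $S_n$ is neither Gaussian nor constant. \qed

\section{Proofs for the Asymptotic Variance}\label{app:av}

\begin{proof}[Proof of Proposition~\ref{prop:av}]
(a) By \eqref{eq:fixed}, we can choose $N_l\ge\delta_l^{-2}$ so that the law of $\sqrt{N_l}\Delta_l^{N_l}/\delta_l$ is within $1/l$ of $\mathcal N(0,\sigma_l^2/\delta_l^2)$ in the L\'evy metric. By Theorem~\ref{thm:clt}, these laws converge to $\mathcal N(0,\Sigma)$.

For (b) and (c), note that $D_n$ is non-zero with mean zero, hence non-constant. So $\E[\{J^yD_n'(X^y)\}^2]>0$ for every $y$.

(b) Call a measure on $\R^2$ \emph{spread} if it is not carried by the graph of a function of the first coordinate. It suffices to show that $\bar\nu_{n-1}$ is spread. By hypothesis, $\nu_0$ is spread.

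Suppose that $\nu_p$ is spread, and let $\E_x$ denote conditional expectation given $x$ under $\theta\nu_p$. By \eqref{eq:mean}, the two Poisson means in \eqref{eq:rec} are
\[
(1+\lambda)\eta_p(x)\,\E_x(\pm\zeta-t)^+\qquad\text{and}\qquad(1+\lambda)\eta_p(x)\,\E_x(t\mp\zeta)^+ .
\]
For some sign and some rational $t>0$, both are positive on a set of $x$ of positive measure. On that set, the variable inside $\Gamma_\lambda$ takes both signs, so Jensen's inequality is strict. The density on the right of \eqref{eq:rec} therefore exceeds $\theta^{-1}\bar\eta_p(\pm\theta u_p-t)^+$ there. Since $\theta u_p$ is the conditional mean of $\zeta$ under $\theta\bar\nu_p$, the measure $\bar\nu_p$ is spread.

Suppose next that $\nu_{p+1}$ is carried by the graph of $\phi$. Then $\zeta=(\phi(X^y)-\theta\xi^y)/J^y$ almost everywhere. Given $y$, the two sides are independent, so $\bar\nu_p$ is not spread. Hence $\nu_{p+1}$ is spread whenever $\bar\nu_p$ is, and induction completes the proof.

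(c) Let $\lambda=0$. Then $\nu_0=0$, and $\nu_{p+1}\ne0$ if and only if $\bar\nu_p\ne0$. By \eqref{eq:rec}, $\bar\nu_p\ne0$ if and only if $\nu_p\ne0$ or $\kappa_p\not\equiv0$.
\end{proof}

\section{Proofs for Partially Observed Diffusions}\label{app:diff}

\subsection{Proof of Proposition~\ref{prop:diff}}

Write $h=h_l$.

\paragraph{(A1).} We use \cite[Theorem 2.1]{lm}. It concerns Euler schemes with bounded drift and with a bounded, uniformly elliptic diffusion matrix that is uniformly H\"older in space; the coefficients may depend on time. Their transition densities satisfy two-sided Gaussian bounds, with constants that depend only on these bounds and on the time horizon.

For large $l$, multiplying the $k$th Euler iterate by $(1-a_1h)^{-k}$ produces a scheme of this type. So for grid times $t\le1$, with $m_t=(1-a_1h)^{t/h}$, the Euler density over time $t$ satisfies
\begin{equation}\label{eq:aronson}
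C^{-1}t^{-1/2}e^{-C(x-m_ty)^2/t}\le M_t^l(y,x)\le Ct^{-1/2}e^{-(x-m_ty)^2/(Ct)} .
\end{equation}
At each of the finitely many remaining levels, the density is positive and bounded because the last step is Gaussian. The Feller property is clear. This gives (A1).

\paragraph{(A2).} Let $w,w'$ be the two fine Brownian increments within one coarse step. Two fine steps from $x$ equal one coarse step from $x$ plus
\[
\varrho(x)=h\{a(\tilde x)-a(x)\}+w'\{b(\tilde x)-b(x)\},\qquad\tilde x=x+ha(x)+b(x)w .
\]
Taylor's formula gives $|\E\varrho(x)|\le Ch\delta_l(1+|x|)$ and $\|\varrho(x)\|_k\le C_kh^{1/2}\delta_l(1+|x|)$. On the coarse grid, the difference $X^f-X^c$ has increments
\[
2h\{a(X^f)-a(X^c)\}+(w+w')\{b(X^f)-b(X^c)\}+\varrho(X^f).
\]
The inequalities of Burkholder and Gronwall give (A2).

\paragraph{(A3).} Weak limits of the normalized Euler error are well known \cite{jp,bak,hirokane}. We need moving initial points and convergence in total variation, so we give the argument. Take an admissible sequence, interpolate the schemes with the Brownian path, and let $Z_t=(X_t^f-X_t^c)/\omega$.

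The mean of $\varrho/\delta_l$, its second moment and its covariance with $w+w'$ are, up to $o(h)$ and locally uniformly in $x$,
\[
\big(0,\ h(bb')^2,\ 0\big)\ \text{ for non-constant }b,\qquad\big(h(aa'+\tfrac12b^2a''),\ h(ba')^2,\ hba'\big)\ \text{ for constant }b .
\]
Its fourth moment is $\mathcal O(h^2)$. Hence the one-step mean and covariance of the chain $(X^c,Z)$, divided by $2h$, converge locally uniformly to the coefficients of
\[
dX=a(X)dt+b(X)dW,\qquad dZ=a'(X)Z\,dt+b'(X)Z\,dW+\theta\,d\mathsf N .
\]
Here, with $\widetilde W$ an independent Brownian motion,
\[
d\mathsf N=2^{-1/2}bb'(X)\,d\widetilde W\qquad\text{or}\qquad d\mathsf N=\tfrac12(aa'+\tfrac12b^2a'')(X)\,dt+\tfrac12ba'(X)(dW+d\widetilde W)
\]
in the two cases. This system is well posed, since it is linear in $Z$ given $X$. The diffusion approximation theorem \cite[Corollary 7.4.2]{ek} gives $(X_1^c,Z_1)\Rightarrow(X^y,J^y\zeta+\theta\xi^y)$, where
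\begin{equation}\label{eq:xi}
X^y=X_1,\qquad J^y=J_1,\qquad\xi^y=J_1\int_0^1J_t^{-1}d\mathsf N_t .
\end{equation}
Here $X_0=y$, and $J_t>0$ solves the homogeneous linear equation with $J_0=1$.

To strengthen the convergence we use the Fourier argument of Fournier and Printems \cite{fp}. First, $\|Z_1-Z_{1-t}\|_2\le C\sqrt t$. On the coarse grid this follows from the increments displayed above. Over a time $t\le2h$ inside one coarse step, the change in $Z$ has norm at most $C(t+\sqrt t\sup|b'|)(\omega+\sqrt h)/\omega\le C\sqrt t$.

Second, let $\hat b$ be the value of $b(X^c)$ at the last coarse grid time not after $1-t$. Then $\|X_1^c-X_{1-t}^c-\hat b\,(W_1-W_{1-t})\|_2\le Ct$. Conditioning at time $1-t$, we get for bounded Lipschitz $\phi$
\[
\big|\E[\phi(Z_1)e^{iuX_1^c}]\big|\le C\big(\sqrt t+|u|t+e^{-u^2t/C}\big).
\]
For $|u|>1$, the choice $t=|u|^{-5/3}$ gives the square-integrable bound $C|u|^{-2/3}$. By dominated convergence and Plancherel's theorem, the densities of $\E[\phi(Z_1);X_1^c\in\cdot\,]$ converge in $L^2$. By tightness they converge in $L^1$. The density of $X^y$ is positive by \eqref{eq:aronson}. This proves (A3).

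\paragraph{(A4) for large $\gamma_p$.} By \eqref{eq:aronson} there are $0<\beta\le\alpha$ and $\beta'>0$, depending only on $a$ and $b$, such that $\eta_p^l\ge C^{-1}v_{-\alpha}$ and $M^l(v_{2\beta})\le Cv_{\beta'}$ for large $l$. Put $\gamma_*=\alpha\vee\beta'$. If $\min\gamma_p>\gamma_*$, then (A4) holds with $\alpha_p=\alpha$, $\beta_p=\beta$, $\iota=\beta/2$, $\rho_p=\gamma_p+\beta/2$ and $\rho_{-1}=\rho_0$.

\paragraph{(A4) when $b\to b_\infty$.} Let $m=e^{-a_1}$, $\varsigma=b_\infty^2\int_0^1e^{-2a_1t}dt$ and $\mathcal T(\beta)=\beta m^2/(1-2\beta\varsigma)$. We claim that, for every $\varepsilon>0$ and $0<\beta<1/(2\varsigma)$, and for all large $l$,
\begin{equation}\label{eq:sharp}
M^l(v_\beta)\le Cv_{\mathcal T(\beta)+\varepsilon},\qquad M^l(y,x)\ge C^{-1}\exp\Big\{-\frac{(x-my)^2}{2\varsigma}-\varepsilon(x^2+y^2)\Big\}.
\end{equation}

One Euler step maps $v_\beta$ to $(1-2\beta b^2h)^{-1/2}\exp\{\beta(x+ha)^2/(1-2\beta b^2h)\}$. Fix $\varepsilon'>0$. For $\beta$ in a bounded interval and small $h$, this is at most $e^{Ch}v_{\tilde\beta}$ with $\tilde\beta=\beta+h(2b_\infty^2\beta^2-2a_1\beta+\varepsilon')$. The exponents thus follow Euler's method for a Riccati equation, whose time-one map at $\varepsilon'=0$ is $\mathcal T$. Taking $\varepsilon'$ small proves the first bound.

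For the second bound, \eqref{eq:aronson} handles bounded $(y,x)$. By compactness, it then suffices to consider sequences with $l,R\to\infty$ and $(y_R,x_R)/R\to(y,x)\ne(0,0)$, and to show that
\[
\liminf R^{-2}\log M^l(y_R,x_R)\ge-\mathcal I,\qquad\mathcal I=(x-my)^2/(2\varsigma).
\]
Let $u(t)=(x-my)b_\infty^2e^{-a_1(1-t)}/\varsigma$, and let $\phi$ solve $\dot\phi=-a_1\phi+u$ with $\phi(0)=y$. Then $\phi(1)=x$. As a non-zero solution of $\ddot\phi=a_1^2\phi$, the path $\phi$ has at most one zero.

Let $\mathbb Q$ be the law of the Euler chain started at $y_R$ with the additional drift $Ru(kh)$ in step $k$. Under $\mathbb Q$, $X/R\to\phi$ uniformly in probability, by Gronwall's inequality. So the relative entropy of $\mathbb Q$ with respect to the original law is
\[
\mathrm{Ent}=\frac{R^2}2\,\E_{\mathbb Q}\sum_k\frac{h\,u(kh)^2}{b(X_{kh})^2}=R^2(\mathcal I+o(1)).
\]
Fix a dyadic $t\in(0,1)$. For a suitable $C$ not depending on $t$, the event $\mathcal A=\{|X_{1-t}-x_R|\le CtR\}$ has $\mathbb Q(\mathcal A)\to1$. The entropy inequality $\mathbb Q(\mathcal A)\log(1/\Pb(\mathcal A))\le\mathrm{Ent}+\log2$ gives $\Pb(\mathcal A)\ge e^{-R^2(\mathcal I+o(1))}$. Applying \eqref{eq:aronson} on $[1-t,1]$ bounds the lower limit from below by $-\mathcal I-Ct$. Letting $t\to0$ proves \eqref{eq:sharp}.

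Define $\alpha_0^*=1/(2\varsigma)$ and $\alpha_p^*=\mathcal T^{-1}(\alpha_{p-1}^*+\gamma_{p-1})$; this is the Kalman recursion. Induction and Gaussian integration in \eqref{eq:sharp} give $\eta_p^l\ge C^{-1}v_{-\alpha}$ for each $\alpha>\alpha_p^*$ and all large $l$. Put
\[
\alpha_p=\alpha_p^*+\varepsilon_p,\qquad\beta_p=\alpha_p^*-\varepsilon_p,\qquad\rho_p=\alpha_p^*+\gamma_p-2\varepsilon_p .
\]
Choose $\varepsilon_n,\dots,\varepsilon_0>0$ in this order, so small that $\beta_p>0$, $\rho_p>\alpha_p\vee\gamma_p$ and, for $p<n$, $\rho_p>\mathcal T(\beta_{p+1})$. Choose $\rho_{-1}>\mathcal T(\beta_0)$. Then (A4) holds for small $\iota$.

\paragraph{Positivity.} By \eqref{eq:xi}, $\xi^y$ is Gaussian given $W$. Its conditional variance is positive if the path visits the non-empty open set where $bb'\ne0$ (where $a'\ne0$, for constant $b$). The transition laws of the diffusion have full support. So, with positive probability, the path visits that set and ends in $\{D_n'\ne0\}$. It follows that
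\[
\Sigma\ge\int\bar\eta_{n-1}(dy)\,\E\big[D_n'(X^y)^2\,\mathrm{Var}(\xi^y\mid W)\big]>0,
\]
and that Proposition~\ref{prop:av}(b) applies.

\paragraph{The Ornstein--Uhlenbeck model.} The limiting kernel is a Gaussian convolution composed with a dilation, so it is injective on bounded continuous functions. Thus $D_n\not\equiv0$ implies $D_1\not\equiv0$.

The law $\eta_0^l$ is Gaussian, with mean $(1-a_1h)^{1/h}x_*$ and variance $b^2\{1-(1-a_1h)^{2/h}\}/(2a_1-a_1^2h)$. The derivative of the variance at $h=0$ is $b^2(2a_1e^{-2a_1}+1-e^{-2a_1})/4>0$. By Lemma~\ref{lem:samp}(b), $j_0/\eta_0$ is therefore a non-constant affine function. If $\kappa_0\equiv0$, differentiating $G_0\kappa_0$ shows that $(\log G_0)'\,j_0/\eta_0$ is constant. This is impossible, as it is a product of two non-constant affine functions. \qed

\subsection{Proof of Theorem~\ref{thm:ml}}

Write $\widehat\pi-\pi^L(\varphi)=\sum_{l=0}^L\Delta_l$, a sum of independent errors. Index $\tau$, $r$ and $S$ by the level. In all three cases $\sum_l\tau_l^2=\mathcal O(\epsilon^2)$ and $\sum_lN_l^{-1}\to0$.

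In (i) and (ii), $\max_lr_l$ is bounded by a positive power of $\epsilon$, so $\sum_lr_l^\chi\to0$. In (iii), $r_l\le C(N_l^{-1}+4^{l-L})$, so this sum is bounded. By Lemma~\ref{lem:apriori}, the events $\Omega_n$ of all levels $l_0<l\le L$ hold simultaneously with probability $1-o(1)$ in (i) and (ii), and at least $1-C'\epsilon_0-o(1)$ in (iii), where $C'$ does not depend on $\epsilon_0$. On their intersection, Lemma~\ref{lem:rem} bounds the mean of $\sum_{l>l_0}|\Delta_l-S_l|$ by
\[
C\sum_l\tau_lN_l^{-1/2}\le C\Big(\sum_l\tau_l^2\Big)^{1/2}\Big(\sum_lN_l^{-1}\Big)^{1/2}=o(\epsilon).
\]
So for $l>l_0$ we may replace the $\Delta_l$ by the independent centered variables $S_l$. Each fixed level obeys its fixed-level CLT.

(i) The levels $l\le l_0$ contribute $\OP(\epsilon/\sqrt L)$. We have $\min_{l\le L}N_l\delta_l\to\infty$, and $\tau_l^2\sim\epsilon^2/L$ uniformly in $l$. By Proposition~\ref{prop:mart} and the bound $\|S_l\|_q\le C\tau_l$, we get $\E[S_l^2]/\tau_l^2\to\Sigma$ along every sequence with $l\to\infty$ and $l\le L$. Hence $\sum_l\E[S_l^2]\sim\Sigma\epsilon^2$, while $\sum_l\E|S_l|^q\le CL^{1-q/2}\epsilon^q$. Lyapunov's CLT concludes.

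(ii) Fix $k\ge l_0$. Then $\epsilon^{-1}\sum_{l\le k}\Delta_l\Rightarrow\mathcal N(0,\sum_{l\le k}h_l^{-\vartheta}\sigma_l^2)$. For the remaining levels,
\[
\epsilon^{-2}\sum_{l>k}\E[S_l^2]\le Ch_k^{2-\vartheta}+C\epsilon^2h_L^{1-2\vartheta}.
\]
The last term is $\epsilon^{3-2\vartheta+o(1)}$ and tends to zero. Let $k\to\infty$; the series converges because $\sigma_l^2\le Ch_l^2$.

(iii) Tightness follows from the reduction above, since $\epsilon_0$ is arbitrary. Take a sequence along which $E_\epsilon$ converges in law. Both $N_L^2h_L$ and $N_L^2\epsilon$ are bounded above and below. Along a subsequence they converge, and so do the laws of the independent variables $\Delta_L/\epsilon$ and $E_\epsilon-\Delta_L/\epsilon$. If the limit of $E_\epsilon$ were Gaussian, Cram\'er's decomposition theorem would make the limit of $N_L^2\Delta_L$ Gaussian or degenerate. This contradicts Theorem~\ref{thm:poisson}. \qed

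\begin{thebibliography}{99}
\bibitem{bjst} M.~Ballesio, A.~Jasra, E.~von Schwerin and R.~Tempone. A Wasserstein coupled particle filter for multilevel estimation. arXiv:2004.03981, 2020.
\bibitem{bdj} J.~Beh, P.~Del Moral and A.~Jasra. Multilevel filtering on manifolds with light Schr\"odinger bridges. arXiv:2611.22443, 2026.
\bibitem{bak} M.~Ben Alaya and A.~Kebaier. Central limit theorem for the multilevel Monte Carlo Euler method. \emph{Ann. Appl. Probab.} 25, 2015.
\bibitem{bl} S.~Bobkov and M.~Ledoux. One-dimensional empirical measures, order statistics, and Kantorovich transport distances. \emph{Mem. Amer. Math. Soc.} 261, 2019.
\bibitem{fk} P.~Del Moral. \emph{Feynman--Kac Formulae}. Springer, 2004.
\bibitem{ek} S.~N.~Ethier and T.~G.~Kurtz. \emph{Markov Processes: Characterization and Convergence}. Wiley, 1986.
\bibitem{fp} N.~Fournier and J.~Printems. Absolute continuity for some one-dimensional processes. \emph{Bernoulli} 16, 2010.
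\bibitem{giles} M.~B.~Giles. Multilevel Monte Carlo path simulation. \emph{Oper. Res.} 56, 2008.
\bibitem{glp} D.~Giorgi, V.~Lemaire and G.~Pag\`es. Limit theorems for weighted and regular multilevel estimators. arXiv:1611.05275, 2016.
\bibitem{gregory} A.~Gregory, C.~J.~Cotter and S.~Reich. Multilevel ensemble transform particle filtering. \emph{SIAM J. Sci. Comput.} 38, 2016.
\bibitem{hh} P.~Hall and C.~C.~Heyde. \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.
\bibitem{harris} T.~E.~Harris. Diffusion with ``collisions'' between particles. \emph{J. Appl. Probab.} 2, 1965.
\bibitem{hirokane} M.~Hirokane. Asymptotic error distributions for Euler--Maruyama schemes with additive semimartingale noise. arXiv:2610.20225, 2026.
\bibitem{hk} H.~Hoel and S.~Krumscheid. Central limit theorems for multilevel Monte Carlo methods. arXiv:1803.00509, 2018.
\bibitem{jp} J.~Jacod and P.~Protter. Asymptotic error distributions for the Euler method for stochastic differential equations. \emph{Ann. Probab.} 26, 1998.
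\bibitem{mlpf} A.~Jasra, K.~Kamatani, K.~J.~H.~Law and Y.~Zhou. Multilevel particle filters. \emph{SIAM J. Numer. Anal.} 55, 2017.
\bibitem{jy} A.~Jasra and F.~Yu. Central limit theorems for coupled particle filters. arXiv:1810.04900, 2018.
\bibitem{lm} V.~Lemaire and S.~Menozzi. On some non asymptotic bounds for the Euler scheme. \emph{Electron. J. Probab.} 15, 2010. arXiv:1001.1347.
\bibitem{zhao} K.~Zhao and A.~Jasra. On sequential entropic optimal transport filter and its multilevel variants. arXiv:2611.01752, 2026.
\end{thebibliography}

\end{document}
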